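# What Alignment Cannot Fix: Step Lower Bounds for GNN Denoisers in Retrosynthesis, and a One-Symbol Remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

Aligning a graph denoiser with the product molecule lets a diffusion model copy the product in one step. We show that breaking a single bond can be far harder when the denoiser has Weisfeiler–Leman order $k$ and the noise absorbs into the empty label. For each fixed $k$, we construct a one-bond disconnection task on $n$-atom graphs of maximum degree four. On it, every such denoiser, under every schedule, needs $n^{\Omega(1/k)}$ steps to exceed accuracy $9/n$. For large $k$, the exponent is tight on this task up to a constant factor. Absorbing into a separate mask symbol removes the obstruction for sparse edits. The population cross-entropy minimizer of order one then learns every permutation invariant reaction distribution with at most $r$ edits, to error $O(r\log n/n)$ as the number of steps grows. No fixed order improves this worst-case rate.

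## 1. Introduction

A reactant is usually a slightly edited copy of its product. Laabid et al. (2024) proved that a permutation equivariant denoiser cannot produce even an unedited copy in one step. Their model, DiffAlign, supplies the atom mapping to the denoiser, which makes copying trivial. This leaves open how well an aligned model can choose the edit.

Graph neural networks (GNNs) are limited by the Weisfeiler–Leman (WL) hierarchy, but an aligned diffusion model has a way around that limit. Through the atom mapping, the partly generated reactant acts as a set of random marks on the product, and random node features are known to make GNNs universal. A denoiser could even choose its marks adaptively and read them in later steps. We find that the value of this mechanism depends on the absorbing state.

Our contributions are: **1) We prove a trade-off between WL order and sampling steps** for the empty absorbing state used by DiffAlign. On a one-bond task, every aligned denoiser of order $k$ needs $k\log(2kT)=\Omega(\log n)$ to exceed accuracy $9/n$ in $T$ steps, however it is trained. **2) We show that cross-entropy training gains nothing from more steps** on this task, for orders up to a small multiple of $\log n$, provided that the denoiser proposes no new bonds on unseen inputs. **3) We prove that a mask symbol makes aligned denoisers of order one universal for sparse edits**, at the population optimum. **4) We locate the limit of this remedy**: for fixed order, the worst-case error can be made to vanish exactly when the number of edits is $o(n/\log n)$.

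## 2. Related Work

Laabid et al. (2024, 2025) introduced aligned equivariance, and Lawrence et al. (2025) study symmetry breaking more generally. The impossibility theorem of Laabid et al. concerns unaligned denoisers and a single denoising step. Ours concern aligned denoisers and the whole sampler. Wang et al. (2025) give sufficient expressivity conditions for representing the score in Gaussian graph diffusion, and Revolinsky et al. (2026) find that message-passing denoisers are competitive in practice. The error of factorized unmasking with an exact denoiser is studied by Lavenant and Zanella (2025), among others.

Random node features can make GNNs universal (Abboud et al., 2021). The closest negative result we know is due to Nerem et al. (2026), who use parity gadgets to show that WL with a fixed number of random colours can need exponentially many independent trials. In our setting the marks accumulate, are chosen adaptively, and may include new bonds.

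Our gadgets are those of Cai et al. (1992), analysed with the cops-and-robber strategy of Dawar and Richerby (2007). Our positive result uses the fact that colour refinement separates the vertices of a random graph. This was proved by Babai et al. (1980) at density $1/2$, and by Anastos et al. (2024) down to density $(1+\varepsilon)\log n/n$. The latter also observe that sparser noise leaves small components untouched, an idea that we use in Theorem 4.

## 3. Methods

We identify product and reactant atoms through the atom mapping, padding the product with blank atoms if necessary. The reactant $\mathbf X$ and the product $\mathbf Y$ are then graphs on the same $n$ atoms. An *entry* $e$ is an atom or an unordered pair of atoms. Its label comes from a finite alphabet containing the empty label $\perp$. An aligned denoiser sees the *overlay* $\mathbf Z=(\mathbf X_t,\mathbf Y)$, in which each entry carries both of its labels. Logarithms are natural, $c$ and $C$ are positive absolute constants, and $n$ is sufficiently large.

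**Noise and sampling.** A schedule is a sequence $0=\alpha_0<\dots<\alpha_T=1$, and the linear schedule is $\alpha_t=t/T$. Entries enter the absorbing state independently, each having done so by time $t$ with probability $\alpha_t$. Sampling starts with all entries absorbed. At step $t$, each absorbed entry is selected independently with probability $\rho_t=1-\alpha_{t-1}/\alpha_t$. Selected entries draw their labels independently from the denoiser, and all others keep theirs (Austin et al., 2021). We compare two absorbing states:

- **Empty absorption**, used by DiffAlign, absorbs into $\perp$. An entry that draws $\perp$ can be selected again.
- **Mask absorption** absorbs into a new symbol $*$, which the denoiser never outputs.

**Order of a denoiser.** The bijective game with $k+1$ pebble pairs is played on two overlays. In each round, Spoiler picks up a pair, Duplicator chooses a bijection between the atom sets, and Spoiler places the pair on an atom and its image. Duplicator must keep the pebbled correspondence a label-preserving partial isomorphism.

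Two entries, possibly in different overlays, have the same *$k$-type* if Duplicator can play forever from a position matching their endpoints. Equivalently, they satisfy the same formulas of counting logic with $k+1$ variables, the logic of $k$-WL (Cai et al., 1992; Hella, 1996). The 1-type consists of the entry's labels and the stable colours of its endpoints under colour refinement. The type of any one entry determines which types occur in its overlay.

An aligned denoiser has *order $k$* if its output at each entry depends only on $t$ and the entry's $k$-type. There is no restriction on depth or width. The graph transformer of Vignac et al. (2023), without auxiliary structural features, has order one.

**Training.** An order-$k$ denoiser is *optimal* if it minimizes the population cross-entropy among order-$k$ denoisers. On each type $\tau$ that has positive probability at time $t$, this means

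$$
D(t,\tau)(a)=\frac{\sum_e \Pr[\operatorname{type}(\mathbf Z,e)=\tau,\ \mathbf X_e=a]}{\sum_e \Pr[\operatorname{type}(\mathbf Z,e)=\tau]}. \tag{1}
$$

*Accuracy* is the probability that a sample is isomorphic to the true reactant.

### 3.1. Theoretical results on empty absorption

For $1\le k\le\log n$, App. A constructs a data set $\mathcal D_{n,k}$. Its products are connected and have $n$ atoms, maximum degree four, one atom type and one bond type. The reactant is obtained by deleting one of $M\in(n/8,n/4]$ candidate bonds. The correct bond can be computed from the unlabelled product in polynomial time. Hence an unrestricted aligned denoiser has accuracy one at $T=1$, whereas guessing has accuracy $1/M$.

**Theorem 1.** *(Order and steps trade off) Consider $\mathcal D_{n,k}$ with empty absorption.*

*(a) If $k\log(2kT)\le c\log n$, then every aligned denoiser of order $k$, under every schedule, has accuracy at most $9/n$.*

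*(b) If $k\ge C$ and $T\ge Cn^{4/k}$, then some aligned denoiser of order $k$ has accuracy at least $1-1/n$ under the linear schedule.*

The proof is in App. B.2. The correct bond depends on the parities of many small gadgets, and a denoiser cannot read a gadget until its marks break the gadget's symmetry. Marks cannot be erased. We show that some gadget therefore either stays symmetric or receives too many bonds.

The denoiser in (b) withholds atoms on purpose. Cross-entropy training does not produce this behaviour.

**Theorem 2.** *(The optimal aligned denoiser guesses) Consider $\mathcal D_{n,k}$ with empty absorption and $k\le c\log n$. Let $D$ be optimal of order $k$. Assume that on types of probability zero, $D$ proposes no bond that is absent from $\mathbf Y$. Then its accuracy is at most $9/n$ for every $T$ and every schedule.*

The proof, in App. B.3, shows that on almost all training inputs $D$ spreads the deletion uniformly over the candidates still missing. The averaging that Laabid et al. found for unaligned denoisers thus reappears at the reaction centre.

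### 3.2. Theoretical results on mask absorption

Under empty absorption, noise leaves no trace on a pair that is not bonded. A mask is visible on all $\binom n2$ pairs, and alignment lays this random graph over the product. Here we measure the *error* $\mathbb E_{\mathbf Y}\,\mathrm{TV}\big(p(\cdot\mid\mathbf Y),p_D(\cdot\mid\mathbf Y)\big)$ between the true and generated laws of the atom-mapped reactant.

**Theorem 3.** *(Alignment and a mask are universal for sparse edits) Let the law of $(\mathbf X,\mathbf Y)$ be invariant under simultaneous relabelling of the $n$ atoms, and let $\mathbf X$ and $\mathbf Y$ always differ in at most $r$ entries. With mask absorption and the linear schedule, an optimal denoiser of any order $k\ge1$ has error at most*

$$
\frac{3r^2+r\log T}{T}+C\,\frac{r\log n}{n}. \tag{2}
$$

The proof is in App. B.4. The reaction may be random and may depend on the product in an arbitrarily complex way. The second term comes from the beginning and end of sampling, when the mask pattern is too uniform to identify atoms. In the worst case it cannot be avoided.

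**Theorem 4.** *(The edit threshold is sharp) For $1\le k\le\log n$ and $r\ge1$, there is a data set as in Theorem 3 with the following property. Under mask absorption, every aligned denoiser of order $k$, for every $T$ and every schedule, has error at least*

$$
c\min\Big\{1,\ \frac{r\log n}{kn}\Big\}.
$$

The proof is in App. B.5. For fixed $k$, the best worst-case error attainable with unlimited steps is therefore $\Theta(\min\{1,r\log n/n\})$.

## 4. Consequences for DiffAlign

**The three alignment methods.** Input alignment and the skip connection both act on the overlay. Positional alignment runs the network on the disjoint union of $\mathbf X_t$ and $\mathbf Y$, with shared atom features. Duplicator can use her overlay bijection on both halves of this union. All three methods therefore give a denoiser whose order is at most that of the backbone, with the features treated as atom labels.

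Theorems 1 and 2 remain true when the features are DiffAlign's 20 Laplacian eigenvectors of largest eigenvalue (App. A). Here we take the combinatorial Laplacian, with signs and bases chosen as a function of the eigenspaces.

**Comparison.** Table 1 collects the bounds for $r=1$. Ranking 100 samples can raise a $9/n$ bound to at most $900/n$. With a mask and $T=100$, a single sample is correct with probability above $0.92$ for large $n$.

Table 1: Accuracy on $\mathcal D_{n,k}$ for fixed $k$.

| Denoiser | Absorbing state | Steps | Accuracy |
|---|---|---|---|
| Unaligned, order $k$ (App. B.1) | either | any | $\le 8/n$ |
| Aligned, order $k$ | empty | $T\le n^{c/k}/(2k)$ | $\le 9/n$ |
| Aligned, optimal as in Theorem 2 | empty | any | $\le 9/n$ |
| Aligned, optimal, order 1 | mask | $T$, linear schedule | $\ge 1-\frac{3+\log T}{T}-\frac{C\log n}{n}$ |

### 4.1. Conclusion

Alignment solves copying, but it does not by itself free a GNN denoiser from the WL hierarchy. With empty absorption, one bond can cost polynomially many steps. With a mask, order one and a number of steps independent of $n$ reach any fixed accuracy below one on reactions with boundedly many edits.

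These results are asymptotic, and the hard products are synthetic. Encodings that give every atom its own identifier fall outside the lower bounds. Theorem 3 does not bound network size or sample complexity. Finally, Theorem 1(b) concerns only our data set, and we do not know whether $n^{O(1/k)}$ steps suffice for all bounded-degree products.

## References

R. Abboud, İ. İ. Ceylan, M. Grohe, and T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.

M. Anastos, M. Kwan, and B. Moore. Smoothed analysis for graph isomorphism. arXiv:2410.06095, 2024.

J. Austin, D. D. Johnson, J. Ho, D. Tarlow, and R. van den Berg. Structured denoising diffusion models in discrete state-spaces. *NeurIPS*, 2021.

L. Babai, P. Erdős, and S. M. Selkow. Random graph isomorphism. *SIAM Journal on Computing*, 1980.

B. Bollobás. The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 1988.

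B. Bollobás. *Random Graphs*. Cambridge University Press, second edition, 2001.

J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

A. Dawar and D. Richerby. The power of counting logics on restricted classes of finite structures. *CSL*, 2007.

H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 1992.

L. Hella. Logical hierarchies in PTIME. *Information and Computation*, 1996.

N. Laabid, S. Rissanen, M. Heinonen, A. Solin, and V. Garg. Aligned diffusion models for retrosynthesis. *ICML Workshop on Geometry-grounded Representation Learning and Generative Modeling*, 2024.

N. Laabid, S. Rissanen, M. Heinonen, A. Solin, and V. Garg. Equivariant denoisers cannot copy graphs: Align your graph diffusion models. *ICLR*, 2025.

H. Lavenant and G. Zanella. Error bounds and optimal schedules for masked diffusions with factorized approximations. arXiv:2510.25544, 2025.

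H. Lawrence, V. Portilheiro, Y. Zhang, and S.-O. Kaba. Improving equivariant networks with probabilistic symmetry breaking. *ICLR*, 2025.

R. R. Nerem, M. Black, A. Vasileiou, C. Morris, and Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.

J. Revolinsky, H. Shomer, and J. Tang. Local message-passing for discrete graph generation. arXiv:2603.08825, 2026.

C. Vignac, I. Krawczuk, A. Siraudin, B. Wang, V. Cevher, and P. Frossard. DiGress: Discrete denoising diffusion for graph generation. *ICLR*, 2023.

X. Wang, Y. Liu, L. Pang, S. Chen, and M. Zhang. Do graph diffusion models accurately capture and generate substructure distributions? arXiv:2502.02488, 2025.

# Appendices

App. A builds the data set, and App. B proves the four theorems.

## A. Details on the Data Set

**Base graph.** Fix a simple 3-connected cubic graph $H$ with at most $Ck$ vertices and the following property. For every set $S$ of at most $k+1$ vertices, $H-S$ has a component $\operatorname{big}(S)$ containing more than half of $V(H)$.

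Such graphs exist. Random cubic graphs are 3-connected and have edge expansion at least a constant $c_0>0$ with probability tending to one (Bollobás, 1988, 2001). If no component of $H-S$ were that large, expansion would give $3|S|\ge c_0(|V(H)|-|S|)$. This fails once $|V(H)|$ is a large multiple of $k$.

Note that $S\subseteq S'$ implies $\operatorname{big}(S')\subseteq\operatorname{big}(S)$. Fix a vertex $z$ and an edge $f_0$ of $H$, and write $\delta(v)$ for the set of edges at $v$.

**Gadgets.** The gadget of parity $\epsilon\in\mathbb F_2$ has $\nu=13|V(H)|$ atoms. They are grouped into *cells* and carry *coordinates* indexed by edges of $H$.

- Each edge $f$ contributes two paths of three atoms, called *strands*. The atoms of one strand have $f$-coordinate $0$, and those of the other have $f$-coordinate $1$. Atoms in corresponding positions form cells of size two. The middle atoms are *centres*. The end atoms are *ports*, with one port cell for each endpoint of $f$.
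- Each vertex $v$ contributes a cell of four atoms, one for each $a\in\mathbb F_2^{\delta(v)}$ with $\sum_f a_f=\epsilon\,1[v=z]$. For each $f\in\delta(v)$, atom $a$ is bonded to the port of $f$ at $v$ whose coordinate is $a_f$.

We name the atoms of the cell of $z$ by their first two coordinates, so both parities use the same atom set.

**Products.** Let $M=2^L\in(n/8,n/4]$ and $G=\lfloor n/(2L\nu)\rfloor$. Since $k\le\log n$, we have $G\ge cn/\log^2n$.

Start with a path $u_1,\dots,u_M,h_1,\dots,h_{LG}$. Give each *hub* $h_j$ its own gadget, and bond it to the two centres of $f_0$ in that gadget. Continue the path through a spacer into a chain of 20 copies of $K_{3,4}$, using distinct degree-three atoms for the linking bonds. Choose the spacer so that there are $n$ atoms in total. Atoms outside the gadgets, including hubs, are singleton cells. All degrees are at most four, and gadget atoms have degree at most three.

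Divide the gadgets into $L$ *groups* of $G$. A vector of parities $b\in\mathbb F_2^{L\times G}$ specifies a product $\mathbf Y_b$.

**Reactants.** The candidate bonds are $e_i=u_iu_{i+1}$ for $1\le i\le M$, where $u_{M+1}=h_1$. Identify $\mathbb F_2^L$ with $\{1,\dots,M\}$, and set

$$
s(b)=\Big(\sum_g b_{l,g}\Big)_{l\le L}.
$$

The data set $\mathcal D_{n,k}$ draws $b$ uniformly and has reactant $\mathbf Y_b-e_{s(b)}$. This graph has exactly one component that is a path, and that path has $s(b)$ atoms. Randomly relabelling the atoms changes neither (1) nor any accuracy, so we work with the fixed labelling.

**Lemma 1.** *(The task is well defined)*

*(a) The 1-type of an entry determines, for each endpoint, which $u_i$ or $h_j$ it is or which gadget contains it, if any.*

*(b) The bond $e_{s(b)}$ can be computed in polynomial time from the unlabelled product.*

*Proof.* The atom $u_1$ is the only leaf of $\mathbf Y_b$, and $u_i$ is the only atom at distance $i-1$ from it. The hub $h_j$ is the only atom of degree four at distance $M+j-1$. Its gadget is the component of $\mathbf Y_b-h_j$ that contains neither $u_1$ nor an atom of degree four in $\mathbf Y_b$. These conditions are expressible with two variables and counting, which proves (a).

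In a gadget taken by itself, the centres are the atoms of degree two. Deleting them leaves one connected *piece* of ten atoms for each vertex of $H$. Two centres share a cell exactly when they join the same two pieces.

Choose one strand for each edge $f$ arbitrarily, and let $x_f$ be its coordinate. The three chosen ports at $v$ have a common neighbour exactly when $\sum_{f\in\delta(v)}x_f=\epsilon\,1[v=z]$. Summing over $v$ shows that the number of pieces where this fails has parity $\epsilon$. This recovers $b$ and proves (b). □

**Positional encodings.** The proofs of Theorems 1 and 2 allow any additional atom features that are constant on cells and independent of $b$. We check that the top 20 Laplacian eigenvectors are of this kind.

The number of neighbours that an atom has in a given cell depends only on its own cell, and not on $b$. So the Laplacian preserves the space $U$ of cell-constant vectors, acts on $U$ independently of $b$, and preserves $U^\perp$. A vector $y\in U^\perp$ is supported on gadget atoms, so its Laplacian quadratic form is at most $2\sum_i\deg(i)y_i^2\le6\|y\|^2$.

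Each $K_{3,4}$ has Laplacian eigenvalue $7$, and adding edges does not decrease eigenvalues. The top 20 eigenvalues are therefore at least $7$. Their eigenspaces lie in $U$ and do not depend on $b$.

## B. Theoretical Results on Aligned Denoisers of Bounded Order

We use the following case of an inequality of Finner (1992). Let $F_1,\dots,F_m\ge0$ be functions of independent random variables, with each variable used by at most two functions. Then

$$
\mathbb E\prod_i F_i^{1/2}\le\prod_i(\mathbb EF_i)^{1/2}. \tag{3}
$$

### B.1. Proof that Symmetric Marks Hide a Gadget's Parity

An entry *meets* a gadget $g$ if it has an endpoint in $g$. Such an entry has a *pattern*:

- For an atom, the pattern is its cell.
- For a pair with one endpoint outside $g$, it is the outer atom together with the cell of the inner atom.
- For a pair inside $g$, it is the two cells together with the differences of the coordinates that both atoms have.

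A *block* consists of all entries with a given pattern. Blocks have the same sizes for both parities. Indeed, distinct cells share at most one coordinate, and each coordinate is balanced on each cell that has it. Within a vertex cell, each of the three possible differences occurs on two pairs. The label of an entry in $\mathbf Y_b$ depends only on its pattern, and not on $b$.

Call $g$ *sealed* in a state $\mathbf X_t$ if $\mathbf X_t$ is constant on each block of $g$. To *flip* a sealed gadget, change its parity, keep the label of each pattern, and leave entries that do not meet $g$ alone. A flip changes only pairs inside $g$. Hence flips of different gadgets are commuting involutions, and they do not affect which gadgets are sealed.

**Lemma 2.** *(A flip preserves types) Let $\mathbf Z'$ arise from $\mathbf Z$ by flipping a sealed gadget $g$.*

*(a) All entries with a given pattern, in $\mathbf Z$ and in $\mathbf Z'$, have the same $k$-type.*

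*(b) Each entry that does not meet $g$ has the same $k$-type in $\mathbf Z$ and $\mathbf Z'$.*

*Proof.* For $x\in\mathbb F_2^{E(H)}$, put $\partial x(v)=\sum_{f\in\delta(v)}x_f$. Let $\sigma_x$ add $x_f$ to every $f$-coordinate in $g$ and fix all other atoms. This map preserves patterns.

**Automorphisms.** If $\partial x=0$, then $\sigma_x$ is an automorphism of $\mathbf Z$, and likewise of $\mathbf Z'$. We claim that these automorphisms act transitively on each block.

Moving one entry onto another with the same pattern prescribes $x$ on the set $F$ of coordinates of at most two cells. The prescription is consistent on shared coordinates, because the patterns agree. Let $W$ be the set of vertices of $H$ whose cells are involved. The prescription sums to zero on $\delta(v)$ for each $v\in W$.

The cycle space is the orthogonal complement of the cut space. So the prescription extends to a solution of $\partial x=0$ if it sums to zero on every cut contained in $F$. The set $F$ consists of the edges at $W$ and at most $2-|W|$ other edges, so $H-W-F$ is connected by 3-connectivity. Every cut inside $F$ is therefore a sum of sets $\delta(v)$ with $v\in W$. The claim follows.

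**The game.** Give each cell of $g$ a *base*: $v$ for the cell of $v$, and a fixed endpoint of $f$ for the cells of $f$. All coordinates of a cell are edges at its base. Let $S$ be the set of bases of pebbled atoms in $g$. Duplicator maintains a vector $x$ and a vertex $u$ such that

$$
\partial x=1_z+1_u,\qquad u\in\operatorname{big}(S),\qquad\text{each pebble pair has the form }(a,\sigma_x(a)).
$$

By the first condition, $\sigma_x$ maps every cell of $\mathbf Z$, except possibly that of $u$, onto the same cell of $\mathbf Z'$. The cell of $u$ holds no pebble. Since patterns are preserved, the pebbles form a partial isomorphism. The invariant holds initially with $x=0$ and $u=z$, also when pebbles already lie on identical atoms outside $g$.

After Spoiler picks up a pair, $|S|\le k$ and still $u\in\operatorname{big}(S)$. For each cell $Q$ of $g$, with base $v$, choose $u_Q\in\operatorname{big}(S\cup\{v\})$. Obtain $x_Q$ by adding to $x$ the edges of a path from $u$ to $u_Q$ in $H-S$. This path has no edge at $S$, so $\sigma_{x_Q}$ agrees with $\sigma_x$ on pebbled atoms. Since $u_Q\ne v$, it maps $Q$ onto $Q$.

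Duplicator plays $\sigma_{x_Q}$ on each $Q$ and the identity outside $g$. If Spoiler places the pebble in $Q$, she continues with $(x_Q,u_Q)$. This preserves the invariant and proves (b).

If Spoiler pebbles the endpoints of an entry meeting $g$, the reply has the same pattern and the same type. Together with transitivity, this proves (a). □

Applying the lemma to the empty state shows that $k$-WL distinguishes no two of the products $\mathbf Y_b$. An unaligned order-$k$ network, which sees only the disjoint union of $\mathbf X_t$ and $\mathbf Y_b$, therefore generates a law independent of $b$. Its accuracy is at most $1/M$, which gives the first row of Table 1.

### B.2. Proof of the Trade-off between Order and Steps

Put $B=5\nu$. A gadget *overflows* if more than $B$ entries meeting it become nonempty. Nonempty entries are permanent and the reactant has maximum degree four, so a run with an overflow fails.

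**Lemma 3.** *(Some gadget stays sealed or overflows) Let $\theta=1/(4(B+1)T)$ and $\eta=\frac12(\theta/2)^{2B+1}$. Fix $b$, a group, a schedule and an order-$k$ denoiser. With probability at least $1-e^{-G\eta/2}$, some gadget in the group overflows or is sealed in all of $\mathbf X_T,\dots,\mathbf X_0$.*

*Proof.* For each gadget $g$, define a function $\Phi_t^g$ of the history $\mathbf X_T,\dots,\mathbf X_t$:

- If $g$ has overflowed, set $\Phi_t^g=1$.
- If $g$ has been sealed so far and exactly $B-j$ nonempty entries meet it, with $j\ge0$, set
$$\Phi_t^g=(\theta/2)^{B+1}\,\theta^{j}\,\Big(1-\frac1{2T}\Big)^t.$$
- Otherwise, set $\Phi_t^g=0$.

We claim that $\mathbb E[\Phi^g_{t-1}\mid\text{history}]\ge\Phi_t^g$. Only the second case needs an argument. Let $p_e$ be the probability that an empty entry $e$ meeting $g$ is filled at this step. By Lemma 2, $p_e$ is constant on blocks, so $A=\{e:p_e\ge\theta\}$ is a union of blocks. Put $\lambda=\sum_{e\notin A}p_e$.

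1. If $|A|>j$, then $g$ overflows with probability at least $\theta^{j+1}\ge\Phi_t^g$.
2. If $\lambda\ge1/(2T)=2\theta(B+1)$, greedily form $B+1$ disjoint sets of entries outside $A$, each of total mass in $[\theta,2\theta)$. Independently, each set has an entry filled with probability at least $1-e^{-\theta}\ge\theta/2$. So $g$ overflows with probability at least $(\theta/2)^{B+1}\ge\Phi_t^g$.
3. Otherwise, with probability at least $\theta^{|A|}(1-\frac1{2T})$, the newly filled entries meeting $g$ are exactly $A$. Then $g$ stays sealed and $j$ drops by $|A|$. This outcome alone contributes at least $\Phi_t^g$ to the expectation.

This proves the claim. Given the history, entries are filled independently, and each entry meets at most two gadgets. By (3), the expectation of $\prod_g(1-\Phi_t^g)^{1/2}$, with $g$ ranging over the group, does not increase along the run.

Initially $\Phi_T^g\ge\eta$, so this expectation is at most $e^{-G\eta/2}$. If no gadget overflows or stays sealed, the final product equals one. □

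*Proof of Theorem 1(a).* Let $\mathcal E$ be the set of pairs $(b,\text{run})$ in which every group contains a gadget that is sealed throughout. Let $g_l$ be the first such gadget in group $l$. By Lemma 3, success outside $\mathcal E$ has probability at most $Le^{-G\eta/2}$.

Let $w\in\mathbb F_2^L$ act on $\mathcal E$ by flipping $g_l$ at all times, for each $l$ with $w_l=1$. This keeps the gadgets $g_l$ the same and adds $w$ to $s(b)$. Each orbit therefore contains each value of $s$ exactly once.

The probability of a run is a product over steps and entries. Each factor is determined by the time, the entry's current type and its next label. By Lemma 2 and the equality of block sizes, a flip only permutes these factors. Since $b$ is uniform, all members of an orbit are equally likely.

Let $\pi(\mathbf X_0)$ count the atoms in components that are paths. A component is a path exactly when it has an atom of degree at most one and none of degree at least three. This is determined by the 1-type of any of its atoms, so $\pi$ is constant on orbits. Success requires $\pi(\mathbf X_0)=s(b)$, which holds for at most one member of each orbit. The accuracy is thus at most

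$$
1/M+Le^{-G\eta/2}.
$$

Since $B\le Ck$, we have $\eta\ge(2kT)^{-Ck}$. This is at least $n^{-1/4}$ when $k\log(2kT)\le c\log n$ and $c$ is small. The bound is then at most $9/n$. □

*Proof of Theorem 1(b).* By the proof of Lemma 1, the relations "are the two centres of an edge" and "lie in the same piece" are definable with a constant number of variables.

At times $t\ge2$, let the denoiser predict that a centre is present if its partner is still absent. Let it predict $\perp$ for every other empty entry. Under the linear schedule, the first selection times of entries are independent and uniform on $\{1,\dots,T\}$. So $\mathbf X_1$ contains exactly one centre of each edge, unless the two times are tied. Ties occur independently with probability $1/T$. The probability that some gadget has more than $k/2$ ties is at most

$$
n\,2^{|E(H)|}\,T^{-k/2}\le1/n,
$$

because $|E(H)|=O(k)$ and $T\ge Cn^{4/k}$.

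Suppose that no gadget has that many ties. For a given gadget, use $\lfloor k/2\rfloor$ existentially quantified variables to choose one centre from each tied edge. Together with the present centres of the other edges, this selects one strand per edge. The parity test of Lemma 1 needs only a constant number of further variables.

For $k\ge C$, the $k$-type of an entry therefore determines $b$, and hence the entry's label in the reactant. The denoiser outputs this label in the last step, where $\rho_1=1$. □

### B.3. Proof that the Optimal Denoiser Guesses

*Proof of Theorem 2.* By (1) and the assumption, the sampler places only bonds of $\mathbf Y_b$. Deleting one bond from $\mathbf Y_b$ creates a path component only if that component contains the leaf $u_1$. So a run succeeds only if it ends exactly at $\mathbf Y_b-e_{s(b)}$.

Every state of such a run has positive probability under the forward process. In those states, Lemma 1(a) and (1) show that every atom and every non-candidate bond of $\mathbf Y_b$ is predicted present with probability one.

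Consider states $\mathbf X_t\subseteq\mathbf Y_b$. Call a gadget *uniform* if its atoms and the bonds of $\mathbf Y_b$ meeting it are all present or all absent. Uniform gadgets are sealed. Call a state *opaque* if every group contains a uniform gadget. Let $J$ be the set of indices of missing candidates. By Lemma 1(a), the type of $e_i$ determines $i$, $J$ and the set of uniform gadgets.

**The denoiser on opaque states.** Fix a type $\tau$ of $e_i$ that belongs to an opaque state and has positive probability. Consider all pairs $(b,\mathbf X_t)$ with $\mathbf X_t\subseteq\mathbf Y_b$ that give $e_i$ this type. By Lemma 2(b), flipping the first uniform gadget of each group defines an action of $\mathbb F_2^L$ on these pairs. Each orbit contains each value of $s$ once.

Write $|\cdot|$ for the number of nonempty entries. The forward probability of a pair is

$$
2^{-LG}\;1[s(b)\in J]\;(1-\alpha_t)^{|\mathbf X_t|}\,\alpha_t^{|\mathbf Y_b|-1-|\mathbf X_t|}.
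$$

Only the indicator varies along an orbit. Given $\tau$, the index $s$ is therefore uniform on $J$, and (1) gives

$$
D(t,\tau)(\text{bond})=1-1/|J|\qquad(i\in J). \tag{4}
$$

**The sampler.** Modify the sampler to always predict the non-candidate entries of $\mathbf Y_b$ correctly, and to use (4) in all opaque states. This does not change the probability of any successful run.

A sampler that used (4) in every state would treat the candidates symmetrically and succeed with probability at most $1/M$. The two samplers can be coupled until the first state that is not opaque. It remains to bound the probability of reaching such a state.

The $N\le3n$ atoms and non-candidate bonds of $\mathbf Y_b$ have independent, identically distributed fill times. Breaking ties at random puts them in a uniformly random order, and every visited state corresponds to a prefix. The prefix of length $j$ is distributed as an independent sample of density $j/N$, conditioned on having size $j$. The conditioning event has probability at least $1/(N+1)$, since $j$ is a mode of the binomial law.

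In an independent sample of any density, gadgets are uniform independently, each with probability at least $2^{-B}$. A union bound over prefixes and groups gives the bound

$$
(N+1)^2L\exp(-G2^{-B})\le1/n
$$

for $k\le c\log n$. Adding $1/M<8/n$ completes the proof. □

### B.4. Proof of Universality with a Mask

We need the random graph result cited in Sec. 2 with an explicit failure probability, so we include a short proof of that form.

**Lemma 4.** *(Random masks identify atoms) There is a constant $C_0$ with the following property. Let $p_0=C_0\log n/n$ and $p_0\le p\le1-p_0$. With probability at least $1-n^{-2}$, colour refinement gives distinct colours to all vertices of $\mathbb G(n,p)$.*

*Proof.* By complementation, assume $p\le1/2$, and put $d=np$. The stable colouring is equitable: vertices of one class have equally many neighbours in each class. We rule out every equitable partition with a class of size at least two.

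Fix an absolute constant $\kappa\ge2$ such that every value of $\mathrm{Bin}(m,p)$ has probability at most $\kappa/\sqrt{mp}$. Put $\ell=\lceil4\kappa^2/p\rceil$, so that $32\le\ell\le\min\{5\kappa^2/p,\ n/100\}$. A vertex has a prescribed number of neighbours in a disjoint set of size at least $\ell$ with probability at most $1/2$. Call a class *large* if it has at least $\ell$ vertices, and *small* otherwise.

**Case 1: some class has at least $n/10$ vertices.** This class induces a regular graph. Fix the class and its degree, in at most $n2^n$ ways. Split it into two parts of size at least $n/30$, and condition on the edges inside the first. Each vertex of the first part then needs a prescribed number of neighbours in the second. The total probability is at most

$$
n2^n\big(\kappa\sqrt{30/d}\big)^{n/30}\le2^{-n}.
$$

**Case 2: all classes have fewer than $n/10$ vertices, and large classes cover at least $n/2$.** Suppose there are $K$ large classes, so $6\le K\le n/32$. Fix them, in at most $(K+1)^n$ ways. Assign them alternately to sets $A$ and $A'$ in decreasing order of size. Then $|A|\ge n/4$ and $|A'|\ge n/5$. The set $A'$ contains at least $K/3$ classes, one of which has size at least $n/(5K)$.

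Choose a representative of each class in $A$, and condition on its edges to $A'$. At least $n/5$ other vertices of $A$ must match their representative's neighbour counts. They do so independently, each with probability at most

$$
q_K=\min\big\{2^{-K/3},\ \kappa\sqrt{5K/d}\big\}\le2^{-K/6}(5\kappa^2K/d)^{1/4}.
$$

For large $d$, we have $(K+1)q_K^{1/5}\le1/4$ for every $K$. This case has probability at most $n4^{-n}$.

**Case 3: small classes cover at least $n/2$.** Suppose that $m\ge2$ vertices lie in non-singleton classes. There are at most $n^{2m}$ such partitions. Sort the non-singleton classes by decreasing size, and let $A$ be the union of the first, third, and so on. After choosing one representative per class, at least $m/4$ other vertices remain in $A$.

The small classes outside $A$ cover at least $(n/2-\ell)/2\ge n/5$ vertices. Greedily merge them into at least $n/(20\ell)\ge d/(100\kappa^2)$ disjoint sets with sizes in $[\ell,2\ell)$. Each remaining vertex of $A$ must match its representative's neighbour count in each set. The total probability for this $m$ is at most

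$$
n^{2m}2^{-md/(400\kappa^2)}\le n^{-2m}
$$

when $C_0$ is large. Summing over $m\ge2$ and the three cases proves the lemma. □

*Proof of Theorem 3.* Couple the sampler with the time reversal of the forward process until they first disagree. The error is at most the sum over $t$ of the total variation distances between their transition kernels, averaged over the forward law of $\mathbf Z=(\mathbf X_t,\mathbf Y)$.

Both kernels select a set $S$ containing each masked entry independently with probability $1/t$. The true kernel fills $S$ from the joint posterior given $\mathbf Z$, and the sampler fills it from the product of the denoiser outputs. We compare both with the product of the posterior marginals.

Write $\xi_e=1[\mathbf X_e\ne\mathbf Y_e]$ and $\mu_e=\mathbb E[\xi_e\mid\mathbf Z]$. Let $R$ be the number of edited entries that are masked.

**Factorization error.** Total variation is the total excess of the product law over the joint posterior. We bound it by the number of edits in the outcome:

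- For the outcome with no edit, the Bonferroni inequalities bound the excess by $\sum_{e<e'}\mu_e\mu_{e'}$.
- The outcome whose only edit sets $e$ to $a$ has product probability at most $\Pr[\mathbf X_e=a\mid\mathbf Z]$. Its joint probability falls short of this by at most $\sum_{e'\ne e}\Pr[\mathbf X_e=a,\ \xi_{e'}=1\mid\mathbf Z]$.
- Outcomes with two or more edits have total product probability at most $\sum_{e<e'}\mu_e\mu_{e'}$.

Here all entries range over $S$. The distance is therefore at most

$$
\sum_{e\ne e'\in S}\big(\mathbb E[\xi_e\xi_{e'}\mid\mathbf Z]+\mu_e\mu_{e'}\big).
$$

Averaging over $S$ and $\mathbf Z$, and using Jensen's inequality, bounds this by

$$
\frac{\mathbb E[R(R-1)]+\mathbb E[R^2]}{t^2}\le\frac{2r(r-1)}{T^2}+\frac r{tT}.
$$

The last step holds because each of at most $r$ edits is masked independently with probability $t/T$. The sum over $t$ is at most $(2r^2-r+r\log T)/T$.

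**Expressivity error.** Call $\mathbf Z$ *good* if colour refinement separates all atoms in the graph of masked pairs, and *bad* otherwise. The type of any entry determines which is the case.

If $\mathbf Z$ is good, the type of $e$ determines $(\mathbf Z,e)$ up to isomorphism. This is because each stable colour records the pair label towards the unique atom of every other colour. By invariance of the data, all occurrences of this type have the same posterior. By (1), the denoiser outputs that posterior exactly.

If $\mathbf Z$ is bad, the distance between output and posterior at $e$ is at most $d_e+\mu_e$, where $d_e$ is the predicted probability of an edit. A type determines $\mathbf Y_e$, whether $e$ is masked, and whether $\mathbf Z$ is bad. Summing (1) over the relevant types gives

$$
\mathbb E\Big[1_{\rm bad}\sum_{e\text{ masked}}d_e\Big]=\mathbb E\Big[1_{\rm bad}\sum_{e\text{ masked}}\mu_e\Big]=\mathbb E[1_{\rm bad}R].
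$$

Step $t$ therefore contributes at most

$$
\frac{2r}{t}\min\Big\{\frac tT,\ \Pr[\text{bad}]\Big\}.
$$

The masked pairs form $\mathbb G(n,t/T)$. At most $2p_0T+1$ steps have $t/T\notin[p_0,1-p_0]$, and each contributes at most $2r/T$. By Lemma 4, every other step contributes at most $2r/(Tp_0n^2)\le2r/(Tn)$. The sum is at most $2r(2p_0+1/T+1/n)$. Adding the factorization error gives (2). □

### B.5. Proof that the Edit Threshold Is Sharp

*Proof of Theorem 4.* We may assume $r\le M/2$, since at $r=M/2$ the claimed bound is already a positive constant. Use the products $\mathbf Y_b$, randomly relabelled. If the first coordinate of $s(b)$ is zero, the reaction deletes $e_1,\dots,e_r$. Otherwise it deletes $e_{r+1},\dots,e_{2r}$. By Lemma 1 the reaction is deterministic, so the error equals the probability of an incorrect mapped output.

Put $p=\log n/(4\nu n)$, and choose $t$ with $1-\alpha_t\le p<1-\alpha_{t-1}$. The unmasking times are independent of each other, of $b$ and of the denoiser.

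Let $\mathcal A$ be the event that, for some gadget in the first group, every entry meeting it is masked in $\mathbf X_t$. At most $\nu n$ entries meet a gadget, so each gadget has this property with probability at least $(1-p)^{\nu n}\ge n^{-1/2}$. By (3),

$$
\Pr[\mathcal A^c]\le(1-n^{-1/2})^{G/2}\le n^{-2}.
$$

Let $\mathcal B$ be the event that one of $e_1,\dots,e_{2r}$ is unmasked in $\mathbf X_{t-1}$. Then

$$
\Pr[\mathcal B]\ge1-(1-p)^{2r}\ge\tfrac12\min\{1,2rp\}.
$$

Condition on unmasking times in $\mathcal A\cap\mathcal B$, and let $g$ witness $\mathcal A$. This gadget is sealed in $\mathbf X_T,\dots,\mathbf X_t$, and flipping it leaves those states unchanged. By Lemma 2(b) and induction over steps, the candidate labels in $\mathbf X_{t-1}$ have the same law for both parities of $g$.

The two corresponding reactants disagree on each of $e_1,\dots,e_{2r}$, and unmasked labels are final. The sampler therefore fails with conditional probability at least $1/2$. Since $\nu\le Ck\le C\log n$, its error is at least

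$$
\tfrac14\min\{1,2rp\}-\tfrac12n^{-2}\ \ge\ c\min\Big\{1,\frac{r\log n}{kn}\Big\}.\qquad\square
$$
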